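# Quasilinearity, Single Crossing, and the Limits of Strong Implementability

Claude

*Autonomous unpublished manuscript*

**Abstract:** With quasilinear utility, an implementable assignment can be implemented while holding any one type at any utility level. Nöldeke and Samuelson call this strong implementability and show that strict single crossing also delivers it. This paper proves a converse in their framework. If the types form a connected manifold of dimension at least two and have distinct preferences, then all implementable assignments are strongly implementable if and only if utility is quasilinear after rescaling. No differentiability is needed. If instead utility is real analytic, with nonzero marginal utility of money, on convex sets of types and decisions of any dimension, then the only other possibility is single crossing in one-dimensional indices. In both settings, these are exactly the preferences for which stable matches do not depend on the division of utility. If indifference sets have empty interior, they are also exactly the preferences for which stability is equivalent to maximizing some surplus, for which Rochet's criterion holds for some surplus, and for which the participation constraint binds in every screening problem. For all other analytic preferences satisfying a multidimensional twist condition, a generic utility profile is determined by its assignment up to a discrete group of symmetries.

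**Keywords:** Strong Implementability, Imperfectly Transferable Utility, Single Crossing, Optimal Transport, Revenue Equivalence

***JEL* Classification Numbers:** C62, C78, D82, D86.

## 1 Introduction

The quasilinear theories of matching and screening separate allocation from distribution. Stable matches maximize total surplus, however that surplus is shared (Shapley and Shubik, 1972). Implementability can be checked from the assignment alone (Rochet, 1987). A principal can first choose an assignment and then raise all prices until a participation constraint binds.

Nöldeke and Samuelson (2018), hereafter NS, show that duality, existence, and lattice structure survive without quasilinearity. The separation of allocation from distribution need not. NS isolate the property that preserves it: every implementable assignment should be *strongly implementable*, that is, implementable with the utility of any given type fixed at any given level. They verify this under a translation-invariance condition that generalizes quasilinearity, and under strict single crossing with one-dimensional types and decisions. The second result allows substantial income effects. One would like a counterpart for multidimensional types, and more generally a description of all preferences for which the classical methods remain valid.

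This paper gives that description in two settings. In the first, types form a connected manifold of dimension at least two and have distinct preferences, and utility is merely continuous. Here no counterpart exists: strong implementability forces utility to be quasilinear after a rescaling. In the second, utility is real analytic on convex sets of any dimension, with nonzero marginal utility of money. Here rescaled quasilinearity and single crossing in one-dimensional indices exhaust the possibilities.

Section 2 describes the model. Section 3 states the characterization and shows that it also settles when stable matches are independent of the division of utility. If no open set of types is indifferent between two contracts with different decisions, it further settles when stable matching is an optimal transport problem for *some* surplus function, when Rochet's theorem holds for *some* surplus function, and when participation constraints always bind.

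Section 4 treats multidimensional types. The result is stronger than the characterization requires. If the ranking of types by willingness to pay does not depend on income, then utility is quasilinear after rescaling. It is therefore enough to examine markets with two buyers and two sellers.

Section 5 treats analytic utility, where one-dimensional types require markets with three buyers and three sellers. An example shows that infinite differentiability cannot replace analyticity.

Section 6 asks what happens outside the two classes. For analytic utility satisfying a multidimensional twist condition, the free constant of the revenue equivalence theorem generically disappears. The assignment determines everyone's utility, up to a discrete group of symmetries of the preferences.

The closest earlier work beyond NS is Tian and Hu (2024). They characterize the strong implementability of a given allocation by a nonlinear cyclical monotonicity condition. For ordered types and outcomes, they also show that single crossing is necessary and sufficient for all monotone allocations to be strongly implementable. Here no order is given, and the task is to recover either an order or a quasilinear representation from the coincidence of the two notions of implementability. Other related work is discussed next to the results it concerns.

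## 2 Implementation

### 2.1 Basic Ingredients

There is a set $X$ of types, a set $Y$ of decisions, and a generating function $\phi:X\times Y\times\mathbb R\to\mathbb R$. The following assumption, taken from NS, is maintained throughout.

**Assumption 1.** *$X$ and $Y$ are compact metric spaces, $\phi$ is continuous, and each $\phi(x,y,\cdot)$ is a decreasing bijection of $\mathbb R$.*

Let $\psi(y,x,\cdot)$ be the inverse of $\phi(x,y,\cdot)$. A *contract* is a pair $c=(y,v)$ of a decision and a price. It gives type $x$ the utility $\phi_c(x)=\phi(x,y,v)$.

A profile $\mathbf u:X\to\mathbb R$ is *implementable* if $\mathbf u(x)=\max_y\phi(x,y,\mathbf v(y))$ for some bounded tariff $\mathbf v$. Let $\mathbf I(X)$ be the set of such profiles, with the supremum norm. For $\mathbf u\in\mathbf I(X)$ put
$$\Psi\mathbf u(y)=\max_x\psi(y,x,\mathbf u(x)),\qquad \Gamma_{\mathbf u}=\{(x,y):\mathbf u(x)=\phi(x,y,\Psi\mathbf u(y))\}.$$
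Thus $(x,y)\in\Gamma_{\mathbf u}$ if and only if some contract $c$ with decision $y$ satisfies $\phi_c\le\mathbf u$ and $\phi_c(x)=\mathbf u(x)$.

I use the following facts from NS (Lemma 1, Propositions 2–3, Corollaries 3–4, and Section 3.4.2; numbering refers to their version of October 29, 2017). The set $\mathbf I(X)$ is a closed set of continuous functions whose bounded subsets are relatively compact. It contains each $\phi_c$ and is closed under finite maxima. The map $\Psi$ is continuous, and $\Psi\mathbf u$ is a continuous tariff that implements $\mathbf u$. In particular, $\Gamma_{\mathbf u}$ projects onto $X$.

### 2.2 Supportable Sets

A set $S\subseteq X\times Y$ is *supportable* if $S\subseteq\Gamma_{\mathbf u}$ for some $\mathbf u\in\mathbf I(X)$. It is supportable *for the initial condition* $(x_0,u_0)$ if one can also require $\mathbf u(x_0)=u_0$.

For an assignment $\mathbf y:X\to Y$, the pair $(\mathbf u,\mathbf y)$ is implementable if $\Gamma_{\mathbf u}$ contains the graph of $\mathbf y$. The assignment is *implementable* if its graph is supportable, and *strongly implementable* if its graph is supportable for every initial condition. By Corollary 3 of NS, these definitions agree with theirs.

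Every $\mathbf u\in\mathbf I(X)$ satisfies
$$\min_y\phi\big(x,y,\psi(y,x_0,\mathbf u(x_0))\big)\le\mathbf u(x)\le\max_y\phi\big(x,y,\psi(y,x_0,\mathbf u(x_0))\big),\tag{1}$$
because neither $x$ nor $x_0$ prefers the other's contract. Hence a sequence in $\mathbf I(X)$ that is bounded along some sequence of types has a convergent subsequence. The relation $(x,y)\in\Gamma_{\mathbf u}$ is closed in $(\mathbf u,x,y)$. I refer to these two observations as *compactness*.

**Matching model.** Buyers in $X$ and sellers in $Y$ are distributed according to probability measures $\mu$ and $\nu$, and $v$ is the seller's utility. A *match* is a measure $\lambda$ on $X\times Y$ with these marginals. It is *pairwise stable* (for an initial condition) if its support is supportable (for that initial condition). NS (Propositions 5–6) show that pairwise stability in this sense is the usual no-blocking condition, and that for every $\mu$, $\nu$, and initial condition there is a pairwise stable match.

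**Principal-agent model.** Add a full-support probability measure $\mu$ on $X$, a continuous reservation profile $\underline{\mathbf u}$, and a continuous payoff $\pi(x,y,v)$ that is an increasing bijection of $\mathbb R$ in $v$. The principal chooses $\mathbf u\in\mathbf I(X)$ with $\mathbf u\ge\underline{\mathbf u}$, and a measure $\lambda$ on $\Gamma_{\mathbf u}$ with first marginal $\mu$, to maximize $\int\pi(x,y,\Psi\mathbf u(y))\,d\lambda$. The participation constraint *binds* if $\mathbf u(x)=\underline{\mathbf u}(x)$ for some $x$. NS (Propositions 9–10) show that a solution exists, and that the constraint binds in every solution if all implementable assignments are strongly implementable.

### 2.3 Two Classes of Generating Functions

Preferences are summarized by the *compensating prices*
$$A^x_{yy'}(v)=\psi(y',x,\phi(x,y,v)).$$
Type $x$ weakly prefers $(y',v')$ to $(y,v)$ if and only if $v'\le A^x_{yy'}(v)$. Each $A^x_{yy'}$ is an increasing homeomorphism of $\mathbb R$. Writing composition as a product, $A^x_{y'y''}A^x_{yy'}=A^x_{yy''}$.

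The generating function is *ordinally quasilinear* if
$$\alpha(x,\phi(x,y,v))=f(x,y)-\beta(y,v)\tag{2}$$
for continuous $f,\alpha,\beta$ such that all $\alpha(x,\cdot)$ and $\beta(y,\cdot)$ are increasing bijections of $\mathbb R$. In the matching model, this says that utility becomes perfectly transferable once each agent's utility is suitably rescaled.

The generating function satisfies *index single crossing* if there are continuous $s:X\to\mathbb R$ and $t:Y\to\mathbb R$ such that, for all arguments,
$$\operatorname{sign}\big(A^{x'}_{yy'}(v)-A^x_{yy'}(v)\big)=\operatorname{sign}\big[(s(x')-s(x))(t(y')-t(y))\big].\tag{3}$$
This is strict single crossing after types, and decisions, with the same index have been identified.

A set $S$ is *$f$-cyclically monotone* if $\sum_i f(x_i,y_i)\ge\sum_i f(x_i,y_{\sigma(i)})$ for all finite families $(x_i,y_i)$ in $S$ and all permutations $\sigma$. The next lemma is essentially known (Rochet, 1987; NS, Sections 6 and 7.1). Appendix A.1 gives the short proof.

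**Lemma 1.** *Let $\phi$ be ordinally quasilinear or satisfy index single crossing. Then there is a continuous $f$ such that every supportable set is $f$-cyclically monotone, and every $f$-cyclically monotone set is supportable for every initial condition.*

## 3 The Characterization

### 3.1 Five Properties of Quasilinear Models

Consider the following properties of $(X,Y,\phi)$.

- **(SI)** *Strong implementability.* Every implementable assignment is strongly implementable.
- **(DI)** *Distribution independence.* For all $\mu$ and $\nu$, every pairwise stable match is pairwise stable for every initial condition.
- **(SM)** *Surplus maximization.* There is a continuous $f$ such that, for all $\mu$ and $\nu$, the pairwise stable matches are exactly the matches that maximize $\int f\,d\lambda$.
- **(CM)** *Cyclical monotonicity.* There is a continuous $f$ such that an assignment is implementable if and only if its graph is $f$-cyclically monotone.
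- **(BP)** *Binding participation.* Every principal-agent model has a solution in which the participation constraint binds.

In (SM) and (CM), no relation between $f$ and $\phi$ is imposed in advance. The characterization holds under either of the next two assumptions.

**Assumption 2.** *$X$ is a connected topological manifold, with or without boundary, of dimension at least two. No two types have the same preferences over contracts.*

**Assumption 3.** *$X\subset\mathbb R^m$ and $Y\subset\mathbb R^n$ are convex with nonempty interior, where $m,n\ge1$. The function $\phi$ is real analytic on a neighborhood of $X\times Y\times\mathbb R$, and $\partial\phi/\partial v<0$.*

Assumption 2 involves no smoothness and allows $Y$ to be finite. Its second sentence prevents a one-dimensional model from being written with redundant coordinates. Assumption 3 allows such redundancy. For three of the five properties I also use:

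**Assumption 4.** *No nonempty open set of types is indifferent between two contracts with different decisions.*

**Proposition 1.** *Let Assumption 2 or Assumption 3 hold.*

*[1.1] Each of (SI) and (DI) holds if and only if $\phi$ is ordinally quasilinear or satisfies index single crossing.*

*[1.2] If Assumption 4 also holds, the same is true of each of (SM), (CM), and (BP).*

*[1.3] Under Assumption 2, index single crossing is impossible, so the condition in [1.1] and [1.2] reduces to ordinal quasilinearity.*

**Remark 1 (Converses to the Coase Theorem).** Bergstrom and Cornes (1983), Bergstrom and Varian (1985), and Hurwicz (1995) ask when efficient allocations of divisible goods are independent of distribution, or when utility possibility frontiers are linear. Proposition 1 answers the corresponding question about who matches with whom. Single crossing is then a second way to obtain independence, as the assortative matching result of Legros and Newman (2007) shows. ■

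**Remark 2 (The Role of Assumption 4).** Let $X=Y=[0,1]^2$ and $\phi(x,y,v)=-v\,e^{x\cdot y}$. The zero tariff supports all of $X\times Y$, so (SM) and (CM) hold with $f=0$. But the compensating prices of different types cross at $v=0$, and (SI) fails by Lemma 2 below. Assumption 4 therefore cannot be dropped from [1.2]. ■

### 3.2 Reduction to Small Markets

Necessity rests on two conditions, each involving at most three types and three decisions.

Say that $\phi$ is *noncrossing* if $A^x_{yy'}=A^{x'}_{yy'}$ whenever these two functions agree at one price. By continuity, this means that which of two types will pay more to switch from $y$ to $y'$ does not depend on the price paid for $y$. It is property (DI) for markets with two buyers and two sellers.

A *strict configuration* consists of types $x_1,\dots,x_k$ and contracts $(y_1,v_1),\dots,(y_k,v_k)$ with distinct decisions, where $k\in\{2,3\}$, such that each $x_i$ strictly prefers the $i$th contract to the others. Say that *prices can be raised* if, for every strict configuration and every $w_1\ge v_1$, there are $w_2,\dots,w_k$ such that each $x_i$ weakly prefers $(y_i,w_i)$ to every $(y_j,w_j)$. Appendix A.2 proves:

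**Lemma 2.** *Let $X$ be connected and have more than one point. Suppose that (SI) holds, or that Assumption 4 holds together with (CM) or (BP). Then $\phi$ is noncrossing and prices can be raised.*

**Proof of Proposition 1.** A match maximizes $\int f\,d\lambda$ if and only if its support is $f$-cyclically monotone (Villani, 2009, Theorem 5.10). By Lemma 1, both classes therefore satisfy (DI) and (SM). The closure of the graph of any assignment is the support of a probability measure, which is a match for its own marginals. Hence (DI) implies (SI), and (SM) implies (CM). By NS, (SI) implies (BP).

Conversely, Lemma 2 reduces necessity to Proposition 2 (under Assumption 2) and Proposition 3 (under Assumption 3) below. Finally, (3) gives types with the same index the same preferences. A continuous real function on a disc is not injective, which proves [1.3]. ■

## 4 Multidimensional Types

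### 4.1 Translation Groups

The task is to construct a scale for money on which there are no income effects. Let $\mathcal H$ be the group of increasing homeomorphisms of $\mathbb R$, with the topology of locally uniform convergence. A *translation group* is a subgroup of the form
$$T=\{v\mapsto\gamma^{-1}(\gamma(v)+r):r\in\mathbb R\},\qquad\gamma\in\mathcal H.$$
An element of $\mathcal H$ that commutes with all of $T$ belongs to $T$. In particular, $T$ is closed.

Hölder's theorem states that a subgroup of $\mathcal H$ that acts freely (only the identity has a fixed point) is isomorphic, as an ordered group, to a subgroup of $(\mathbb R,+)$; see Navas (2011, Section 2.2). Consequently, a subgroup that acts freely and transitively is a translation group.

**Lemma 3.** *Fix $y_0$. If one translation group contains $A^{x'}_{yy_0}A^x_{y_0y}$ for all $x,x',y$, then $\phi$ is ordinally quasilinear.*

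**Proof.** Fix $x_0$. There are $\gamma\in\mathcal H$ and a function $f$, necessarily continuous, with
$$\gamma\big(A^{x_0}_{yy_0}A^x_{y_0y}(w)\big)=\gamma(w)+f(x,y).$$
Substituting $w=A^x_{yy_0}(v)$ gives (2), with $\alpha(x,u)=-\gamma(\psi(y_0,x,u))$ and $\beta(y,v)=\gamma(A^{x_0}_{yy_0}(v))$. ■

Now let $X$ be connected and $\phi$ noncrossing, and fix a base contract $(y_0,v_0)$. Put $p_y(x)=A^x_{y_0y}(v_0)$, and let $J_y$ be the compact interval $p_y(X)$. By noncrossing, $A^x_{y_0y}$ depends on $x$ only through $p_y(x)$. Write
$$A^x_{y_0y}=P_y(p_y(x)).$$
The map $P_y:J_y\to\mathcal H$ is continuous because $X$ is compact. Moreover, $P_y(\theta)(v_0)=\theta$, and $P_y(\theta)(v)$ is strictly increasing in $\theta$ for each $v$. Define
$$Z_{yy'}=\{(\theta,\eta)\in J_y\times J_{y'}: P_{y'}(\eta)P_y(\theta)^{-1}=A^x_{yy'}\text{ for some }x\in X\}.$$
This set is closed and contains $(p_y(x),p_{y'}(x))$ for every $x$. Its transpose is $Z_{y'y}$.

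Call a nonempty open interval $I\subseteq J_y$ *flat for $y$ with group $T$* if the translation group $T$ contains $P_y(\theta)^{-1}P_y(\theta')$ for all $\theta,\theta'\in I$. These elements include a neighborhood of the identity in $T$. They therefore generate $T$, so any open subinterval of $I$ determines $T$. Appendix A.3 proves:

**Lemma 4.** *Let $X$ be connected and $\phi$ noncrossing, and let $I$ and $I'$ denote nonempty open intervals.*

*[4.1] Suppose $\theta_n\to\theta$, with $\theta_n\ne\theta$ and $\{\theta_n\}\times I'\subseteq Z_{yy'}$ for all $n$. Then $I'$ is flat for $y'$, and its group contains $P_y(\theta_n)^{-1}P_y(\theta)$ for all large $n$.*

*[4.2] If $I\times I'\subseteq Z_{yy'}$, then $I$ is flat for $y$ and $I'$ is flat for $y'$, with the same group.*

**Remark 3 (Additive Representations).** Deriving an additive scale from a closure condition is the method of web geometry (Blaschke and Bol, 1938) and of Debreu (1960). Levine (1970) uses the group generated by a family of noncrossing curves to decide when a change of scale makes them parallel. Lemmas 3 and 4 adapt these ideas. The additional work here is to find the closure condition without assuming a product structure on types, and to show that the local scales agree. ■

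### 4.2 Noncrossing Implies Quasilinearity

**Proposition 2.** *Let Assumption 2 hold. Then $\phi$ is noncrossing if and only if it is ordinally quasilinear.*

Appendix A.4 contains the proof. In dimension two or more, every interior level set of $p_y$ contains a nontrivial connected set. Since types are distinct, some $p_{y'}$ varies along that set. Baire's theorem and Lemma 4 then give a dense collection of flat intervals.

The main step shows that all these intervals have the same group. Otherwise one can draw two disjoint systems of level sets that together cut $X$ into arbitrarily small pieces, while each contains a fixed nontrivial connected set. This is impossible in a ball of dimension at least two. A final step shows that the group also governs the levels outside the flat intervals.

## 5 Analytic Generating Functions

With one-dimensional types, noncrossing no longer implies quasilinearity. The condition on three types supplies the missing restriction.

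**Proposition 3.** *Let Assumption 3 hold. If $\phi$ is noncrossing and prices can be raised, then $\phi$ is ordinally quasilinear or satisfies index single crossing.*

Appendix A.5 contains the proof. If each regular indifference set consists of types with identical preferences, the indices in (3) can be constructed directly. Otherwise two types with different preferences are indifferent between the same two contracts. Adding a third contract then produces three types, each indifferent between a different pair and strictly preferring that pair to the remaining contract. All three indifferences must survive a rise in prices. This gives a rectangle as in Lemma 4, and analyticity extends the resulting scale to the whole model.

The last step needs more than smoothness.

**Example 1.** Let $X=Y=[-1,1]$. Put $e(z)=\exp(-1/|z|)$, with $e(0)=0$, and
$$\phi(x,y,v)=-v+\begin{cases}e(x)e(y)(x-y)^2&\text{if }x,y\ge0,\\ e(x)e(y)(2+\sin v)&\text{if }x,y\le0,\\ 0&\text{otherwise.}\end{cases}$$
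This function is infinitely differentiable, has $\partial\phi/\partial v<0$, and gives distinct types distinct preferences. It is quasilinear on one quadrant and satisfies index single crossing on the opposite quadrant. Appendix A.6 shows that it satisfies (SI) but belongs to neither class. Thus neither the dimension requirement in Assumption 2 nor analyticity in Assumption 3 can be removed. ■

## 6 Revenue Equivalence with Income Effects

Proposition 1 says that outside the two classes *some* implementable assignment is not strongly implementable. In regular multidimensional models much more is true. Under Assumption 3, let
$$Q(x,u,y)=(\nabla_x\phi)(x,y,\psi(y,x,u)).$$

**Assumption 5.** *For every $(x,u)$, the map $y\mapsto Q(x,u,y)$ is injective and its image is not contained in a line.*

Injectivity is the usual twist condition (cf. McCann and Zhang, 2019). The second requirement follows from the first when $n\ge2$.

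A *symmetry* is a family $g=(g_y)_{y\in Y}$ in $\mathcal H$ such that replacing each contract $(y,v)$ by $(y,g_y(v))$ preserves every type's ranking of contracts. Equivalently,
$$g_{y'}A^x_{yy'}=A^x_{yy'}\,g_y\quad\text{for all }x,y,y'.\tag{4}$$
The symmetries form a group $G$. It acts on $\mathbf I(X)$ by
$$(g\mathbf u)(x)=\phi\big(x,y,g_y(\psi(y,x,\mathbf u(x)))\big),$$
where the right side does not depend on $y$. Since $\Gamma_{g\mathbf u}=\Gamma_{\mathbf u}$, an assignment can at best determine its profile up to a symmetry. Under (2), adding any constant to $\beta(y,v)$ defines a symmetry. This is the free constant of revenue equivalence.

**Proposition 4.** *Let Assumptions 3 and 5 hold, and suppose $\phi$ is not ordinally quasilinear.*

*[4.1] $G$ is trivial or infinite cyclic, and each set $\{(g\mathbf u)(x):g\in G\}$ is closed and discrete.*

*[4.2] There is a dense $G_\delta$ set $\mathcal U\subseteq\mathbf I(X)$ with the following property. If $\mathbf u\in\mathcal U$ and both $(\mathbf u,\mathbf y)$ and $(\mathbf u',\mathbf y)$ are implementable, then $\mathbf u'=g\mathbf u$ for some $g\in G$.*

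Appendix A.7 contains the proof. Any profile can be approximated by one in which the markets for three contracts meet at an interior type. Other prices that implement the same assignment must reproduce the three market boundaries. For a suitable choice of the three contracts, this happens only when the change of prices extends to a symmetry of the whole model.

The result has a direct reading in the matching model. If $\mu$ has full support, the support of a match contains the graph of an assignment. A match supported by $\mathbf u\in\mathcal U$ is therefore supported only by the profiles $g\mathbf u$. When $G$ is trivial, knowing $\phi$ and who matches with whom reveals how every couple divides its gains.

**Example 2.** Let $X=Y=[0,1]^2$, $0<\varepsilon<1$, and
$$\phi(x,y,v)=x_1y_1+x_2y_2(2-\varepsilon\tanh v)-v.$$
Here $Q=(y_1,\,y_2(2-\varepsilon\tanh v))$ and $v=x\cdot Q-u$, so Assumption 5 holds. Apply (4) to three kinds of types. Type $(0,0)$ shows that $g_y$ does not depend on $y$. The types $(x_1,0)$ show that it has the form $v\mapsto v+r$. Type $(0,1)$ gives $\tanh(v+r)=\tanh v$, so $r=0$.

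Thus $G$ is trivial, and in particular $\phi$ is not ordinally quasilinear. However small $\varepsilon$ is, a generic profile is the only one compatible with its assignment. Replacing $\tanh$ by $\sin$ gives $r\in2\pi\mathbb Z$, so both cases in [4.1] occur. ■

**Remark 4 (Revenue Uniqueness).** Kazumura, Mishra, and Serizawa (2020) obtain unique payments for every implementable allocation rule on sufficiently rich domains of non-quasilinear preferences. Proposition 4 concerns generic profiles only. In exchange, it applies to every family satisfying Assumptions 3 and 5 that is not ordinally quasilinear, including families with just two parameters. ■

## 7 Discussion

Under Assumptions 2 and 4, a matching model whose pairwise stable matches solve a fixed optimal transport problem for all populations is already a model with transferable utility. Multidimensional models with income effects that cannot be rescaled away therefore need other tools, such as the duality of NS.

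The results have three limits. First, they do not classify finite type spaces, or one-dimensional models that are not analytic. Example 1 shows that the latter include combinations of the two classes. Second, (BP) ranges over all principals, including those with common values and type-dependent reservation utilities. Common values are essential, since NS (Proposition 11) show that with private values the constraint binds for every $\phi$. Third, genericity in Proposition 4 is over profiles. It does not say that the profile chosen by a particular principal lies in $\mathcal U$.

## Appendix

### A.1 Proof of Lemma 1

Under (2), take the $f$ given there. For $\mathbf u\in\mathbf I(X)$,
$$\alpha(x,\mathbf u(x))+\beta(y,\Psi\mathbf u(y))\ge f(x,y),$$
with equality on $\Gamma_{\mathbf u}$. Summing shows that $\Gamma_{\mathbf u}$ is $f$-cyclically monotone.

Under (3), take $f(x,y)=s(x)t(y)$. By the rearrangement inequality, a set is $f$-cyclically monotone exactly when $(s(x')-s(x))(t(y')-t(y))\ge0$ for any two of its points $(x,y)$ and $(x',y')$. This holds in $\Gamma_{\mathbf u}$, because
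$$A^x_{yy'}(\Psi\mathbf u(y))\le\Psi\mathbf u(y')\le A^{x'}_{yy'}(\Psi\mathbf u(y)).$$

For the second claim, compactness reduces the problem to a finite set $\{(x_i,y_i)\}$. Fix $r\in\mathbb R$. Under (2), Rochet's theorem gives numbers $b_i$ with $f(x_i,y_i)-b_i\ge f(x_i,y_j)-b_j$ for all $i,j$. Define $v_i$ by $\beta(y_i,v_i)=b_i+r$.

Under (3), order the points so that both indices weakly increase. Set $v_1=r$ and $v_{i+1}=A^{x_i}_{y_iy_{i+1}}(v_i)$. Then $x_j$ weakly prefers contract $i+1$ to contract $i$ when $i<j$, and has the opposite weak preference when $i\ge j$.

In both cases $\mathbf u=\max_i\phi_{(y_i,v_i)}$ supports the set. The value $\mathbf u(x_0)$ is continuous in $r$ and unbounded in both directions, so every initial condition is attained. ■

### A.2 Proof of Lemma 2

Given a strict configuration and $w_1\ge v_1$, put $a=\phi(x_1,y_1,w_1)$. To show that prices can be raised, it suffices to support $\{(x_i,y_i)\}$ by some $\mathbf u$ with $\mathbf u(x_1)=a$ and to set $w_i=\Psi\mathbf u(y_i)$. Note that a supportable set in which no type appears twice extends to the graph of an implementable assignment.

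*Step 1: (SI) gives both conclusions.* That prices can be raised is immediate from the preceding remark. Suppose $x\ne x'$ are both indifferent between $(y,v)$ and $(y',v')$. Both ways of assigning $y$ and $y'$ to them are supportable, and by (SI) they remain so at every price $w$ for $y$. One gives $A^x_{yy'}(w)\le A^{x'}_{yy'}(w)$, and the other gives the reverse inequality.

*Step 2: (BP) implies that prices can be raised.* Let
$$\underline{\mathbf u}(x)=\min_y\phi(x,y,\psi(y,x_1,a)).$$
By (1), a profile in $\mathbf I(X)$ satisfies the participation constraint if and only if $\mathbf u(x_1)\ge a$. The constraint then binds if and only if $\mathbf u(x_1)=a$.

Let $S$ be the closed set of pairs $(x,y_j)$ such that $(y_j,v_j)$ is best for $x$ among the $k$ contracts. Let $\mu$ have full support and an atom at each $x_i$, and put
$$\pi_n(x,y,v)=v-n\operatorname{dist}((x,y),S).$$
Offering the $k$ contracts is feasible and earns at least $\min_jv_j$. All feasible prices are at most $\max_{x,y}\psi(y,x,\underline{\mathbf u}(x))$. Hence any solutions $(\lambda_n,\mathbf u_n)$ satisfy $\int\operatorname{dist}(\cdot,S)\,d\lambda_n\to0$.

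Each $x_i$ is an atom, and $(x_i,y)\in S$ only for $y=y_i$. So there are $y_i^n\to y_i$ with $(x_i,y_i^n)\in\Gamma_{\mathbf u_n}$. By (BP), the solutions can be chosen with $\mathbf u_n(x_1)=a$. Compactness gives the required profile.

*Step 3: (CM) and Assumption 4 imply that prices can be raised.* First, for $y\ne y'$, the function $d=f(\cdot,y')-f(\cdot,y)$ is not constant on any nonempty open set $O$. Suppose it equals $\kappa$ on $O$. Nonempty open subsets of $X$ are uncountable, so $O$ has a countable dense subset $O'$ whose complement in $O$ is also dense. Assign $y'$ on $O'\cup\{d>\kappa\}$ and $y$ elsewhere. This assignment is $f$-cyclically monotone and hence implementable. By continuity, an implementing tariff makes all of $O$ indifferent between $y$ and $y'$, contrary to Assumption 4.

If each $x_i'$ is close to $x_i$, the configuration remains strict. By (CM), $\sum_if(x_i',y_i)\ge\sum_if(x_i',y_{\sigma(i)})$ for all permutations $\sigma$. For $\sigma\ne\mathrm{id}$, the previous paragraph shows that equality holds only on a closed nowhere dense set of tuples $(x_i')$. Choose a tuple arbitrarily close to $(x_i)$ for which all these inequalities are strict.

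Take uniform measures on $\{x_i'\}$ and $\{y_i\}$, and a match that is pairwise stable for the initial condition $(x_1',a)$. By Birkhoff's theorem on doubly stochastic matrices, its support contains $\{(x_i',y_{\sigma(i)})\}$ for some $\sigma$. By (CM), this set is $f$-cyclically monotone, which forces $\sigma=\mathrm{id}$. Let $x_i'\to x_i$ and use compactness.

*Step 4: If prices can be raised and Assumption 4 holds, then $\phi$ is noncrossing.* Fix $y\ne y'$ and write $A^x=A^x_{yy'}$. Say that $v$ *controls* $w$ if, for all $x,x'$,
$$A^x(v)<A^{x'}(v)\ \Longrightarrow\ A^x(w)\le A^{x'}(w).$$
In that case the second inequality is also strict. Indeed, the types $\xi$ with $A^x(v)<A^\xi(v)<A^{x'}(v)$ form an open set, which is nonempty because $X$ is connected. If $A^x(w)=A^{x'}(w)$, they would all have the same $A^\xi(w)$, contrary to Assumption 4.

Because prices can be raised (take $k=2$), $v$ controls every $w\ge v$. So strict rankings are preserved as the price rises. They therefore cannot be strictly reversed as it falls, and $v$ also controls every $w<v$. Hence a strict ranking at one price holds at all prices. ■

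### A.3 Proof of Lemma 4

[4.1] Write $C_\eta=P_{y'}(\eta)$ and $g_n=P_y(\theta_n)^{-1}P_y(\theta)$. Then $g_n\to\mathrm{id}$, and $g_n$ has no fixed point. For $\eta\in I'$, the family $\{A^x_{yy'}P_y(\theta):x\in X\}$ contains $C_\eta g_n$ by hypothesis. It contains $C_\eta$ because $Z_{yy'}$ is closed. Two members of this family that agree at one price coincide. Therefore, with $\rho_n(\eta)=C_\eta g_n(v_0)$,
$$C_\eta\,g_n=C_{\rho_n(\eta)}\quad\text{whenever }\eta\in I'\text{ and }\rho_n(\eta)\in I'.\tag{5}$$

Fix $[a,b]\subset I'$. On $[a,b]$, the continuous function $\rho_n(\eta)-\eta$ never vanishes, and it tends uniformly to zero as $n\to\infty$. For large $n$, iterate $\rho_n$, starting from $a$ if this function is positive and from $b$ if it is negative. Since $\rho_n$ has no fixed point, the iterates cross $[a,b]$, and they do so in steps whose maximal length tends to zero with $n$. By (5), if $\eta$ and $\eta'$ are two of these iterates, then $C_\eta^{-1}C_{\eta'}$ is an integer power of $g_n$.

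Thus, for any $\eta,\eta'\in[a,b]$, there are integers $k_n$ with $g_n^{k_n}\to C_\eta^{-1}C_{\eta'}$. Any two such limits commute. As $[a,b]$ was arbitrary, the maps $C_\eta^{-1}C_{\eta'}$ with $\eta,\eta'\in I'$ generate an abelian group $T$.

The orbits of $T$ are open, since $C_\eta^{-1}C_{\eta'}(v)$ is continuous and strictly increasing in $\eta'$ and equals $v$ at $\eta'=\eta$. So $T$ is transitive. An abelian transitive group acts freely, so $T$ is a translation group. Finally, (5) gives $g_n=C_a^{-1}C_{\rho_n(a)}\in T$ for large $n$.

[4.2] Applying [4.1] in both directions shows that $I$ and $I'$ are flat, with groups $T$ and $T'$. It also shows that $T\cap T'$ contains a sequence of nontrivial elements tending to the identity. This intersection is closed in each of $T\cong\mathbb R$ and $T'\cong\mathbb R$, so it equals both. ■

### A.4 Proof of Proposition 2

Under (2),
$$\beta(y',A^x_{yy'}(v))=\beta(y,v)+f(x,y')-f(x,y),$$
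so $\phi$ is noncrossing. The converse uses the following topological fact. Call a connected set *nontrivial* if it has more than one point.

**Lemma 5.** *Let $B$ be a closed unit ball of dimension at least two, and let $C,C'\subset B$ be nontrivial connected sets. There is $\varepsilon>0$ such that every continuous $h:B\to\mathbb R$ that is negative on $C$ and positive on $C'$ vanishes on some connected set of diameter at least $\varepsilon$.*

**Proof.** Choose $\varepsilon<1/2$ with $2\varepsilon$ smaller than the diameters of $C$ and $C'$. A ball has the Phragmén–Brouwer property: if a closed subset separates two points, then so does one of its components (Wilder, 1949, Chapter II, Section 4). Hence some component $K$ of $\{h=0\}$ separates $C$ from $C'$.

If $K$ had diameter less than $\varepsilon$, it would lie in an open ball of radius $\varepsilon$ centered in $B$. The complement of that ball in $B$ is connected and meets both $C$ and $C'$, a contradiction. ■

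Let $\phi$ be noncrossing, and suppose first that $X$ is a closed ball of dimension at least two. Let $D$ be a countable dense subset of $Y$. The functions $p_y$, $y\in D$, separate the points of $X$. Indeed, if they all agree at $x$ and $x'$, then continuity and noncrossing give $A^x_{y_0y}=A^{x'}_{y_0y}$ for all $y$, so the two types have the same preferences.

*Step 1: For each $y$, every nonempty open subinterval of $J_y$ contains a flat interval.* Let $\theta$ be interior to $J_y$. By Lemma 5, the level set $\{p_y=\theta\}$ contains a nontrivial connected set. Some $p_{y'}$ with $y'\in D$ is not constant on it. So $\{\theta\}\times I'\subseteq Z_{yy'}$ for some nonempty open interval $I'$ with rational endpoints. The interior of $J_y$ is therefore covered by the countably many closed sets
$$E(y',I')=\{\theta\in J_y:\{\theta\}\times I'\subseteq Z_{yy'}\}.\tag{6}$$
By Baire's theorem, any nonempty open subinterval of $J_y$ contains an open interval lying in one of them. That interval is flat by Lemma 4.2. In particular, flat intervals exist.

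*Step 2: All flat intervals have the same group.* Suppose $I_1$ is flat for $y_1$ with group $T_1$, and $I_2$ is flat for $y_2$ with group $T_2\ne T_1$. Use Step 1 to extend these to a sequence $(y_k,I_k,T_k)_{k\ge1}$ of flat intervals with the following property: for each $y\in D$, every nonempty open subinterval of $J_y$ contains some $I_k$ with $y_k=y$.

If $T_k\ne T_l$, Lemma 4.2 shows that the closed set $Z_{y_ky_l}$ has no interior point in $I_k\times I_l$. Baire's theorem in the completely metrizable space $\prod_kI_k$ then gives levels $\theta_k\in I_k$ such that $(\theta_k,\theta_l)\notin Z_{y_ky_l}$ whenever $T_k\ne T_l$. The level sets $L_k=\{p_{y_k}=\theta_k\}$ thus satisfy
$$L_k\cap L_l=\emptyset\quad\text{whenever }T_k\ne T_l.$$

For $N\ge2$, let $W_N$ be the union of the $L_k$ with $k\le N$ and $T_k=T_1$. Let $W_N'$ be the union of the other $L_k$ with $k\le N$. These are disjoint compact sets. Fix nontrivial connected sets $C\subseteq L_1$ and $C'\subseteq L_2$, and apply Lemma 5 to
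$$h=\operatorname{dist}(\cdot,W_N)-\operatorname{dist}(\cdot,W_N').$$
This gives connected sets $K_N$ that avoid $L_1\cup\dots\cup L_N$ and have diameter at least $\varepsilon$, with $\varepsilon$ independent of $N$.

Along a subsequence there are $a_N,b_N\in K_N$ converging to distinct points $a$ and $b$. Choose $y\in D$ with $p_y(a)\ne p_y(b)$. Then choose $k$ such that $y_k=y$ and $\theta_k$ lies strictly between these two values. For large $N$ in the subsequence, the connected set $K_N$ must meet $L_k$. This is a contradiction. Let $T$ denote the common group.

*Step 3: $P_y(\theta)^{-1}P_y(\theta')\in T$ for all $y$ and all $\theta,\theta'\in J_y$.* Suppose this fails for some $y$. Then one of these maps fails to commute with some $g\in T$. So, for some $v$, the continuous function
$$\kappa(\theta)=P_y(\theta)\,g\,P_y(\theta)^{-1}(v)$$
is not constant on $J_y$. Choose uncountably many interior levels at which $\kappa$ takes distinct values. Uncountably many of them lie in a single set (6). An uncountable set of reals contains one of its accumulation points, so among these levels there are $\theta$ and $\theta_n\to\theta$ with $\theta_n\ne\theta$.

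By Lemma 4.1 and Step 2, $P_y(\theta_n)^{-1}P_y(\theta)\in T$ for large $n$. This map commutes with $g$, so $\kappa(\theta_n)=\kappa(\theta)$, a contradiction.

*Step 4: Manifolds.* Now let $X$ be as in Assumption 2. Each point has a neighborhood $B$ homeomorphic to a closed ball. Apply Steps 1–3 to the model restricted to $B$. This gives a translation group $T_B$ containing $A^{x'}_{yy_0}A^x_{y_0y}$ for all $x,x'\in B$ and all $y$.

The elements coming from any smaller ball already generate $T_B$, because some $p_y$ is not constant on that ball. Hence $T_B$ is the same for any two balls whose interiors meet. Since $X$ is connected, it is a single group $T$. Each coset $A^x_{y_0y}T$ is locally constant in $x$ and therefore constant. Lemma 3 completes the proof. ■

### A.5 Proof of Proposition 3

By the implicit function theorem, $A^x_{yy'}(v)$ is analytic in all its arguments. Write $p_{yy'}(x)=A^x_{yy'}(0)$.

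**Case 1: For some $y_0,y_1$, two interior types with different preferences have the same value of $p=p_{y_0y_1}$, and $\nabla p\ne0$ at both.** I show that $\phi$ is ordinally quasilinear. Abbreviate $A^x_{y_iy_j}$ to $A^x_{ij}$.

*Step 1: Two consecutive crossings.* Take a smooth path $\xi$ in the interior of $X$, defined on a compact interval, that passes through the two types and crosses the level set of $p$ transversally at both. By Sard's theorem, there are regular values $\theta$ of $p\circ\xi$ arbitrarily close to their common value. The path meets $\{p=\theta\}$ finitely often, including at points near each of the two types.

Having different preferences is an open condition. So two consecutive meetings occur at types with different preferences. Restrict and reparametrize the path so that it is defined on $[-1,2]$ and meets $\{p=\theta\}$ only at these two types, at times $0$ and $1$. Label the contracts $(y_0,0)$ and $(y_1,\theta)$ as $c_0=(y_0,v_0)$ and $c_1=(y_1,v_1)$, exchanging the subscripts if necessary, so that
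$$\phi_{c_1}(\xi(\tau))-\phi_{c_0}(\xi(\tau))$$
is positive on $(0,1)$ and negative outside $[0,1]$. Its zeros at $0$ and $1$ are simple.

*Step 2: A cycle of indifferences.* For $y_2\in Y$ let $r(\tau)=A^{\xi(\tau)}_{12}(v_1)$. If $r(0)=r(1)$ held for an open set of $y_2$, it would hold for all $y_2$ by analyticity. Noncrossing would then give $\xi(0)$ and $\xi(1)$ the same preferences. So there are interior decisions $y_2\notin\{y_0,y_1\}$, arbitrarily close to $y_1$, with $r(0)\ne r(1)$.

As $y_2\to y_1$, $r$ tends uniformly to $v_1$. Choose $y_2$ so close to $y_1$ that $\xi(-1)$ and $\xi(2)$ strictly prefer $c_0$ to $(y_2,v)$ for all $v$ between $r(0)$ and $r(1)$. Reversing the path if necessary, assume $r(0)<r(1)$. Choose $v_2\in(r(0),r(1))$ to be a regular value of both $r$ and $\tau\mapsto A^{\xi(\tau)}_{02}(v_0)$, and put $c_2=(y_2,v_2)$. The path contains three types with the following preferences:

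- Type $a=\xi(0)$ has $c_0\sim c_1\succ c_2$, since $v_2>r(0)$.
- A type $b=\xi(\tau)$ with $\tau\in(0,1)$ and $r(\tau)=v_2$ has $c_1\sim c_2\succ c_0$.
- Some type $d=\xi(\tau)$ with $\tau\in(1,2)$ has $c_2\sim c_0\succ c_1$. It exists because $\xi(1)$ strictly prefers $c_2$ to $c_0$, while $\xi(2)$ has the opposite strict preference.

Each indifference is a simple zero along the path. It can therefore be broken in either direction by moving the type slightly. The whole pattern also persists, with $c_0$ fixed, when $(v_1,v_2,y_2)$ ranges over a small open box $I_1\times I_2\times O$.

*Step 3: The cycle closes at all prices.* Fix a point of this box. Perturb the three types to $a',b',d'$ so that they strictly choose $c_1,c_2,c_0$, respectively. Because prices can be raised, for each $w\ge v_0$ there are $w_1,w_2$ with
$$w_1\le A^{a'}_{01}(w),\qquad w_2\le A^{b'}_{12}(w_1),\qquad w_2\ge A^{d'}_{02}(w).$$
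Letting the perturbation vanish gives $A^d_{02}(w)\le A^b_{12}A^a_{01}(w)$. Perturbing instead so that the types strictly choose $c_0,c_1,c_2$ reverses all three inequalities. Hence
$$A^d_{02}=A^b_{12}A^a_{01}$$
on $[v_0,\infty)$, and by analyticity on $\mathbb R$.

With base contract $c_0$, we have $A^a_{01}=P_{y_1}(v_1)$ and $A^d_{02}=P_{y_2}(v_2)$. Thus $I_1\times I_2\subseteq Z_{y_1y}$ for every $y\in O$.

*Step 4: Continuation.* By Lemma 4.2, $I_1$ is flat for $y_1$ with some group $T$, and $I_2$ is flat with the same group for every $y\in O$. The group $T$ is generated by the analytic maps $g=P_{y_1}(\theta)^{-1}P_{y_1}(\theta')$ with $\theta,\theta'\in I_1$.

For $x,x'$ near $d$ and $y$ near $y_2$, the values $p_y(x)$ and $p_y(x')$ lie in $I_2$. So $h=A^{x'}_{yy_0}A^x_{y_0y}$ belongs to $T$, and $hg(v)=gh(v)$ for each such $g$. This identity is analytic in $(x,x',y,v)$, so it holds everywhere. Thus $h\in T$ for all $x,x',y$, and Lemma 3 applies.

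**Case 2: Case 1 does not occur.** I show that (3) holds. If all $p_{yy'}$ are constant, take constant indices. Otherwise let $p$ be any nonconstant $p_{yy'}$.

The first claim is that types with the same value of $p$ have the same preferences. Let $q$ be any function of the form $x\mapsto A^x_{\hat y\hat y'}(v)$. If $\theta'$ is a regular value attained by $p$ on the interior of $X$, then all interior types with $p=\theta'$ have a common value $\kappa(\theta')$ of $q$. Such values $\theta'$ are dense in $p(X)$ by Sard's theorem.

Suppose $p(x)=\theta$ and $x$ lies in the closure of $\{p>\theta\}$. By convexity, the interior types in any ball around $x$ attain all values of $p$ in some interval $(\theta,\theta+\delta)$. Hence $q(x)$ is the limit of $\kappa(\theta')$ as $\theta'\downarrow\theta$, and it is the same for all such $x$. The same argument applies to the closure of $\{p<\theta\}$.

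By analyticity, $\{p=\theta\}$ has empty interior, so these two closures cover $X$. If both are nonempty they intersect, since $X$ is connected. Thus $q$ is constant on $\{p=\theta\}$, which proves the claim.

All nonconstant functions $p_{yy'}$ therefore have the same level sets. Let $s$ be one of them. Each of the others is a continuous injective, hence strictly monotone, function of $s$. Choose $x_-,x_+$ with $s(x_-)<s(x_+)$, and put
$$t(y)=\phi(x_+,y,\psi(y,x_-,0)).$$
The sign of $t(y')-t(y)$ is the sign of $A^{x_+}_{yy'}-A^{x_-}_{yy'}$ at the price $\psi(y,x_-,0)$, and by noncrossing at every price. So $p_{yy'}$ is strictly increasing, constant, or strictly decreasing in $s$ according as $t(y')-t(y)$ is positive, zero, or negative. Noncrossing now gives (3). ■

### A.6 Verification of Example 1

*Single crossing on $[-1,0]^2$.* Use the indices $e(x)$ and $e(y)$. Suppose $x$ is indifferent between $(y,v)$ and $(y',v')$, where $e(y')>e(y)$. Put
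$$\Delta=e(y')(2+\sin v')-e(y)(2+\sin v),$$
so that $v'-v=e(x)\Delta$. If $x=0$ then $v'=v$, and otherwise $v'>v$. In both cases $\Delta>0$. Type $x'$ gains $(e(x')-e(x))\Delta$ by switching to $(y',v')$, which gives (3).

*Strong implementability.* Let $\mathbf u\in\mathbf I(X)$ and $\mathbf v=\Psi\mathbf u$. Since $\phi\ge-v$, with equality on the axes,
$$\mathbf u(x)\ge\mathbf u(0)=-\mathbf v(0)\ge-\mathbf v(y)\quad\text{for all }x,y.\tag{7}$$
The same holds in the models restricted to $[0,1]^2$ and to $[-1,0]^2$. By (7), if $(x,y)\in\Gamma_{\mathbf u}$ and $xy<0$, then $(x,0)$ and $(0,y)$ also lie in $\Gamma_{\mathbf u}$.

Given an initial condition $(x_0,u_0)$, use Lemma 1 to support, with that initial condition, the part of $\Gamma_{\mathbf u}$ in the square whose types include $x_0$. Use the resulting utility of type $0$ as the initial condition for the other square. The two pairs of profiles agree at $0$, so they can be joined. The joined profiles satisfy (7), so the incentive constraints across the squares hold. They hold with equality on $\Gamma_{\mathbf u}$ by the previous paragraph. This proves (SI).

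*Failure of (3).* For $y>0$, types $0$ and $y$ are indifferent between $(0,v)$ and $(y,v)$, while type $y/2$ is not. Condition (3) would give $t(y)\ne t(0)$, and then $s(y)=s(0)\ne s(y/2)$, for every $y>0$. This is impossible.

*Failure of (2).* Fix $y<0$. Under (2), the maps $A^0_{0y}A^x_{y0}$ for different $x<0$ would commute. They are $v\mapsto v-k(2+\sin v)$, with $k=e(x)e(y)$. The maps with parameters $k$ and $l$ commute at $v=0$ only if $k\sin2l=l\sin2k$. This fails for distinct small $k,l>0$. ■

### A.7 Proof of Proposition 4

*Step 1: Preliminaries.* Differentiating $\phi(x,y',A^x_{yy'}(v))=\phi(x,y,v)$ gives
$$\Xi_y(x,y',v):=\frac{\nabla_xA^x_{yy'}(v)}{\partial_vA^x_{yy'}(v)}=\frac{Q(x,u,y')-Q(x,u,y)}{-\partial_v\phi(x,y,v)},\qquad u=\phi(x,y,v).\tag{8}$$
By Assumption 5, this vector is nonzero for $y'\ne y$. The group $H_y$ generated by the maps $A^{x'}_{y'y}A^x_{yy'}$ therefore has open orbits, and so it is transitive on $\mathbb R$.

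By (4), a symmetry $g$ is determined by $g_y$, and $g_y$ commutes with $H_y$. Conversely, if $b\in\mathcal H$ commutes with $H_y$, then $g_{y'}=A^x_{yy'}\,b\,A^x_{y'y}$ is independent of $x$ and defines a symmetry. The fixed points of $g_y$ form an $H_y$-invariant set, so $G$ acts freely on the prices of $y$.

This action is not transitive. Otherwise $\{g_y:g\in G\}$ would be a translation group. It would contain $H_y$, which commutes with it, and Lemma 3 would make $\phi$ ordinally quasilinear.

I also use the standard envelope argument (cf. Milgrom and Segal, 2002): if $(\mathbf u,\mathbf y)$ and $(\mathbf u',\mathbf y)$ are implementable and the profiles agree at one type, then $\mathbf u=\mathbf u'$. Indeed, along any segment $x_\tau$ in $X$, both profiles are Lipschitz and solve
$$\dot z=Q(x_\tau,z,\mathbf y(x_\tau))\cdot\dot x_\tau$$
almost everywhere. Since $Q$ is uniformly Lipschitz in $z$ on bounded sets, Gronwall's inequality applies.

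*Step 2: Junctions.* A *junction* consists of an interior type and three contracts $c_i=(y_i,v_i)$, $i=0,1,2$, such that at this type the functions $\phi_{c_i}$ have equal values and affinely independent gradients. Junctions exist by Assumption 5.

Given a junction, keep $c_0$ fixed. By the implicit function theorem, there are an arbitrarily small open ball $B$ around the type, and disjoint relatively open neighborhoods $D_1,D_2$ of $c_1,c_2$, such that for every $(c_1,c_2)\in D_1\times D_2$:

- the three gradients are affinely independent throughout $B$;
- each $\Sigma(c_i,c_j)=\{x\in B:\phi_{c_i}(x)=\phi_{c_j}(x)\}$, $i\ne j$, is a connected analytic hypersurface;
- the three hypersurfaces have a common point.

Say that $w\in\mathbb R$ *fits* $(c_1,c_2)$ if there are prices $w_0=w$, $w_1$, and $w_2$ such that, for all $i\ne j$, every type in $\Sigma(c_i,c_j)$ is indifferent between $(y_i,w_i)$ and $(y_j,w_j)$. Necessarily $w_i=A^x_{y_0y_i}(w)$ for $x\in\Sigma(c_0,c_i)$.

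For fixed $w$, the pairs that it fits form a closed subset of $D_1\times D_2$. This is because, when contracts converge, each point of a limit hypersurface is a limit of points of the approximating ones. Let $\Omega=\{g_{y_0}(v_0):g\in G\}$.

*Step 3: If $w$ fits all pairs in a nonempty open subset of $D_1\times D_2$, then $w\in\Omega$.* We may take the open set to be a product $D_1'\times D_2'$. For $c=(y,v)\in D_1'\cup D_2'$, let $b_y(v)$ be the common value of $A^x_{y_0y}(w)$ on $\Sigma(c_0,c)$. It is analytic in $v$, since a point of $\Sigma(c_0,c)$ can locally be chosen analytically in $v$.

Fix a decision $y_1$ that occurs in $D_1'$, and write $b=b_{y_1}$. The indifference required on $\Sigma(c_1,c_2)$ says that
$$A^x_{y_1y}(b(v))=b_y\big(A^x_{y_1y}(v)\big)$$
on a nonempty open set of $(x,y,v)$. Differentiate with respect to $x$ and $v$, and write $\Xi=\Xi_{y_1}$. This gives
$$\Xi(x,y,b(v))=b'(v)\,\Xi(x,y,v).\tag{9}$$
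Continue $b$ analytically from a small interval on which this holds to a maximal open interval $J$. By analyticity, (9) holds on $X\times Y\times J$. It implies that $b'$ never vanishes.

Given $x,x',y$, put $x_\tau=x+\tau(x'-x)$ and $h_\tau=A^{x_\tau}_{yy_1}A^x_{y_1y}$ for $\tau\in[0,1]$. The curve $\tau\mapsto h_\tau(v)$ is the unique solution of
$$\dot z=-\Xi(x_\tau,y,z)\cdot(x'-x),\qquad z(0)=v.$$
By (9), $b$ maps solutions lying in $J$ to solutions. Hence
$$bh_1(v)=h_1b(v)\quad\text{whenever }h_\tau(v)\in J\text{ for all }\tau\in[0,1].\tag{10}$$

Suppose $J$ has a finite endpoint. Take $x$ interior and $y\ne y_1$. Since $\Xi\ne0$, there are $x'$ arbitrarily close to $x$ for which $h_1$ moves this endpoint outward. If $x'$ is close enough, (10) applies on some open subinterval of $J$. The analytic function $h_1bh_1^{-1}$ on $h_1(J)$ then agrees with $b$ on the interval $J\cap h_1(J)$. It extends $b$ beyond $J$, a contradiction.

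So $J=\mathbb R$, and (10) shows that $b$ commutes with $H_{y_1}$. The image of $b$ is invariant under this transitive group, so $b$ is onto. If $b$ were decreasing, its unique fixed point would be fixed by $H_{y_1}$, which is impossible. Hence $b=g_{y_1}$ for a symmetry $g$. For $(y_1,v)\in D_1'$ with $v$ in the initial interval, and $x\in\Sigma(c_0,(y_1,v))$,
$$g_{y_0}(v_0)=A^x_{y_1y_0}\,b\,A^x_{y_0y_1}(v_0)=A^x_{y_1y_0}(b(v))=w.$$

*Step 4: Market boundaries turn with income.* Call $(x,y,y')$ *turning* if the vectors $Q(x,u,y')-Q(x,u,y)$, $u\in\mathbb R$, are not all parallel. I claim that some triple is turning.

Suppose not. Take any junction, any $(c_1,c_2)\in D_1\times D_2$, and any $w$. Let $x$ be a common point of the three hypersurfaces, and set $w_i=A^x_{y_0y_i}(w)$. By (8), the gradient of $\xi\mapsto A^\xi_{y_iy_j}(w_i)$ is normal to $\Sigma(c_i,c_j)$. This function is therefore constant on that hypersurface, where it equals its value $w_j$ at $x$. So every $w$ fits every pair. Step 3 gives $\Omega=\mathbb R$, contrary to Step 1.

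By analyticity, the turning triples form an open dense set. Call a junction at $x$ *regular* if $(x,y_0,y_1)$ and $(x,y_0,y_2)$ are turning. A junction is determined by $(x,y_0,y_1,y_2,v_0)$, and analyticity shows that a dense set of such tuples gives regular junctions.

*Step 5: Proof of [4.1].* At a regular junction, choose $B,D_1,D_2$ so small that $(x,y_0,y)$ is turning for all $x\in B$ and $(y,v)\in D_1\cup D_2$. For $c=(y,v)\in D_1\cup D_2$, let
$$N(c)=\{w: x\mapsto A^x_{y_0y}(w)\text{ is constant on }\Sigma(c_0,c)\}.$$
This is the common zero set of a family of analytic functions on $\mathbb R$. It is not all of $\mathbb R$, by (8) and turning. So it is closed and discrete, and in particular countable.

By (4), $\Omega\subseteq N(c)$. Thus $G$ acts freely by increasing maps and has a closed discrete orbit. It is therefore trivial or generated by one element that has no fixed price. All its orbits are then closed and discrete.

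*Step 6: At a regular junction, some $(c_1,c_2)\in D_1\times D_2$ is fitted only by elements of $\Omega$.* Suppose instead that every pair is fitted by some $w\notin\Omega$. Any $w$ that fits $(c_1,c_2)$ lies in $N(c_1)\cap N(c_2)$. Let $(O_j)$ be a countable base of nonempty open sets for $D_2$, and choose $o_j\in O_j$.

Fix $c_1$. The countably many closed sets $\{c_2:w\text{ fits }(c_1,c_2)\}$, with $w\in N(c_1)\setminus\Omega$, cover $D_2$. By Baire's theorem, one of them contains some $O_j$. The corresponding $w$ lies in $N(o_j)$.

It follows that $D_1$ is covered by the countably many closed sets
$$\{c_1:w\text{ fits }(c_1,c_2)\text{ for all }c_2\in O_j\},\qquad j\ge1,\quad w\in N(o_j)\setminus\Omega.$$
By Baire's theorem again, one of these has nonempty interior. This contradicts Step 3.

*Step 7: The property in [4.2] holds on a dense set.* Let $\mathbf u\in\mathbf I(X)$ and $\varepsilon>0$. Take an interior type $\bar x$ and slightly lower the price of a contract that it chooses. The resulting contract $\bar c$ satisfies $\phi_{\bar c}(\bar x)>\mathbf u(\bar x)$ and $\phi_{\bar c}<\mathbf u+\varepsilon$.

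By Step 4, there is a regular junction with its type arbitrarily close to $\bar x$ and all three contracts arbitrarily close to $\bar c$. Choose it, together with $B,D_1,D_2$, so that $c_0$ and every contract in $D_1\cup D_2$ satisfy $\phi_c>\mathbf u$ on $B$ and $\phi_c<\mathbf u+\varepsilon$ on $X$. Take $(c_1,c_2)$ from Step 6 and put
$$\tilde{\mathbf u}=\max\{\mathbf u,\phi_{c_0},\phi_{c_1},\phi_{c_2}\}.$$
This profile is implementable and lies within $\varepsilon$ of $\mathbf u$.

Suppose $(\tilde{\mathbf u},\mathbf y)$ and $(\mathbf u',\mathbf y)$ are implementable. If $x\in B$ strictly prefers $c_i$ to the other two contracts, then $\tilde{\mathbf u}=\phi_{c_i}$ near $x$. The contract chosen by $x$ touches $\tilde{\mathbf u}$ from below at $x$, so
$$Q(x,\tilde{\mathbf u}(x),\mathbf y(x))=\nabla\phi_{c_i}(x)=Q(x,\tilde{\mathbf u}(x),y_i).$$
Assumption 5 gives $\mathbf y(x)=y_i$.

By affine independence, each $\Sigma(c_i,c_j)$ has a nonempty relatively open part on which the third contract is strictly worse. Every type in this part is a limit both of types assigned $y_i$ and of types assigned $y_j$. It is therefore indifferent between these decisions at the prices $\Psi\mathbf u'(y_i)$ and $\Psi\mathbf u'(y_j)$. By analyticity, the indifference extends to all of the connected hypersurface.

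Hence $\Psi\mathbf u'(y_0)$ fits $(c_1,c_2)$, and it equals $g_{y_0}(v_0)$ for some $g\in G$. The profiles $\mathbf u'$ and $g\tilde{\mathbf u}$ then agree at any type in $B$ that strictly prefers $c_0$. Both are implementable with $\mathbf y$, so $\mathbf u'=g\tilde{\mathbf u}$ by Step 1.

*Step 8: Genericity.* Fix $x_0\in X$. For $k\ge1$, let $F_k$ be the set of $\mathbf u\in\mathbf I(X)$ for which there are implementable pairs $(\mathbf u,\mathbf y)$ and $(\mathbf u',\mathbf y)$ with
$$|\mathbf u'(x_0)|\le k\qquad\text{and}\qquad|\mathbf u'(x_0)-(g\mathbf u)(x_0)|\ge1/k\quad\text{for all }g\in G.$$

The set $F_k$ is closed. To see this, let $\mathbf u_j\to\mathbf u$, with witnesses $(\mathbf u_j',\mathbf y_j)$. By compactness, pass to a subsequence along which $\mathbf u_j'\to\mathbf u'$. For each $x$, let $\mathbf y(x)$ be a limit point of $\mathbf y_j(x)$. Then $(\mathbf u',\mathbf y)$ is a witness for $\mathbf u$.

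By Step 7, each $F_k$ is nowhere dense. Since $\mathbf I(X)$ is complete, $\mathcal U=\mathbf I(X)\setminus\bigcup_kF_k$ is a dense $G_\delta$ set.

Let $\mathbf u\in\mathcal U$, and let $(\mathbf u,\mathbf y)$ and $(\mathbf u',\mathbf y)$ be implementable. Then $\mathbf u'(x_0)$ lies in the closure of $\{(g\mathbf u)(x_0):g\in G\}$, which is a closed set by [4.1]. So $\mathbf u'(x_0)=(g\mathbf u)(x_0)$ for some $g$, and Step 1 gives $\mathbf u'=g\mathbf u$. ■
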